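# Want to Bet on That? Wagers Remove the Slack from Self-correction and Interactive Crowdsourcing

Claude

*Autonomous unpublished manuscript*

## Abstract

When a worker's answer determines what she is asked or shown next, she may lie in order to steer the interaction. Shah and Zhou (2016) proved that this makes exact incentive compatibility impossible even for one round of self-correction, and settled for truthfulness outside a "slack" region of beliefs. We show that one extra number per answer, a wager, removes the slack from every protocol with a bounded number of binary questions. We assume a risk-neutral Bayesian worker who is scored against a gold standard. Under our mechanism truthful answers are always optimal, and strictly so until she meets a question on which she is exactly undecided. This holds however the later questions and feedback depend on her answers.

We also find the price of this guarantee. Suppose that an answer held with margin $m$ must preserve a fraction $s(m)$ of the incentives for later rounds, where $s$ is nondecreasing. In the worst case over $K$-round binary protocols and answer-dependent feedback, the least budget of any mechanism, with any message space, is exactly

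$$2\sum_{i+j\le K-1}s(1)^i\Lambda^j,\qquad\text{where }\ \Lambda=s(1)+\int_0^1\frac{s(u)}{u^2}\,du .$$

For self-correction itself we determine the least budget within a factor of three. For arbitrary questions about a finite-valued label, incentives can be preserved for every continuation precisely at the beliefs where the truthful answer is locally constant.

## 1. Introduction

Crowdsourced labels often improve when the requester can respond to the worker. The requester may flag an answer that looks wrong, ask a follow-up question, or let several workers react to one another. Each of these creates an incentive problem, because an answer now affects the worker's later opportunities to earn.

Shah and Zhou (2016) isolated the problem in its simplest form. A worker answers a binary question. If her answer differs from a reference answer, she may retain hers or copy the reference. They proved that no payment rule is truthful in both stages, and they designed mechanisms that give up on workers whose beliefs lie within a slack $\xi$ of one half. This leaves a basic question. Can a requester react to a worker's answers and still have those very answers be exactly truthful?

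We show that this is possible in great generality. Along with her answer $a\in\{-1,+1\}$ about a label $y$, let the worker choose a wager $u\in[0,1]$. Pay her a constant plus

$$u\,a\,y-\tfrac12u^2\cdot(\text{a bounded, nonnegative penalty for her later mistakes}).$$

If she considers her answer the less likely one, both terms hurt her, whatever the lie achieves later. If she considers it the more likely one, a small positive wager is profitable, since its gain is linear and its cost is quadratic. She therefore answers truthfully and voluntarily puts something at stake in the next stage. Nesting this construction handles any number of rounds.

Our results concern a risk-neutral Bayesian worker, a gold standard and a bounded number of rounds.

- **One mechanism for all binary protocols (Theorem 1).** Wagers give incentive compatibility without slack. Incentives are strict until the worker is exactly undecided on some question. The mechanism needs no knowledge of her beliefs, or of how the protocol reacts to her.
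- **The exact price (Theorem 2).** For every nondecreasing target for the strength of later incentives, the mechanism has exactly the least worst-case budget. The comparison is with all mechanisms, whatever reports they request, when feedback may depend on answers.
- **Self-correction (Theorem 3).** In the protocol of Shah and Zhou, a target is attainable if and only if an integral converges. We find the least budget within a factor of three. No finite list of confidence levels gives all decided workers a stake in the second stage.
- **Arbitrary questions (Theorem 4).** For general questions about a finite-valued label, we characterize the incentives that can be preserved for every continuation. This covers multiple-choice questions and deliberation among several workers.

**Related literature.** The closest work is that of Shah and Zhou (2016). Pęski and Stewart (2025) study when a question that depends on an earlier choice can be incentivized without distorting that choice, and find that many natural questions cannot. They note that eliciting the whole belief avoids the difficulty, and they cite subsequent work by Chen, Wang and Zhang on asking several questions. Beliefs in their model are fixed, whereas our follow-up concerns something the worker has yet to learn. Chambers and Lambert (2021) elicit evolving beliefs when the arrival of information does not depend on the reports. Echenique and Prasad (2020) give an approximately incentive-compatible active learning algorithm for beliefs.

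Several ingredients of our construction are known. Fixed discounts on later rounds appear in Shah and Zhou's mechanisms with slack, in prediction markets (Dimitrov and Sami, 2008; Ban, 2018) and in rational proofs (Azar and Micali, 2012). One report scales the score of another in Fissler and Ziegel (2016) and Frongillo and Kash (2021). Wagers weight one-shot forecasts in Lambert et al. (2008) and Luo et al. (2026). Lemma 1 rests on the classical representation of proper scoring rules (Savage, 1971; Schervish, 1989). To our knowledge, the use of a worker-chosen discount to make arbitrary interaction exactly truthful is new, as is the exact optimal budget.

Section 2 sets up the problem, Section 3 states the results, and Section 4 discusses their limits. Appendix A comments on the model, and Appendix B contains the proofs.

## 2. Problem formulation

### 2.1. Protocols

The requester knows a *gold state* $\omega$ in a finite set $\Omega$. It records the correct labels and any reference answers. A *binary question* is a function $X:\Omega\to[-1,1]$. It asks the worker for the sign of her *margin* $m=\mathbb E[X]$, computed under her current belief. An answer $a\in\{-1,+1\}$ is *truthful* if $am\ge0$, and *false* otherwise.

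A *protocol* has at most $K$ rounds. Before each round it either stops or selects a question. This choice may be random. It may depend on $\omega$ and on all earlier questions, answers and signals (defined below).

In the *self-correction protocol* with threshold $T\in(\frac12,1)$, the state is a label and a reference answer, $(y,r)\in\{-1,+1\}^2$. The first question is $X_1=y$. If the answer equals $r$, the protocol stops. Otherwise it asks

$$X_2=\frac{\mathbf 1\{y=r\}-T}{T},$$

where $+1$ means "copy" and $-1$ means "retain". Thus the worker should copy when her belief in the reference exceeds $T$.

### 2.2. Workers

A worker has a prior on $\Omega$ and receives a *signal* before each round. Signals represent feedback, replies of other workers, and her own second thoughts. The law of a signal may depend on $\omega$ and on the questions, answers and signals so far. In particular, what she learns may depend on what she has answered.

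All these laws, and those of the protocol, have finite support. The worker updates by Bayes' rule and maximizes her expected payment. The requester knows neither her prior nor the laws of her signals.

### 2.3. Mechanisms and requirements

In each round the worker sends a *message* from a set chosen by the mechanism. Each message specifies an answer and may contain anything else. Only the answer affects the protocol and the signals. The payment $f$ is a function of $\omega$, the questions and the messages. The mechanism has *budget* $B$ if $0\le f\le B$.

A *history* $h$ lists the earlier questions and messages together with the current question. The *value* of a message is the supremum of the worker's conditional expected payment over her later behavior. A message is *optimal* if no message has larger value.

We want to control the strength of incentives as well as their direction. A *profile* is a nondecreasing function $s:[0,1]\to[0,\infty)$ with $s(0)=0$.

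**Definition 1.** A mechanism is *incentive compatible with profile $s$* if there are *stakes* $\sigma(h)\ge0$, equal to $1$ in the first round, such that the following hold at every history $h$, for every worker. Here $m$ denotes her current margin.

- **(a)** Every message with a false answer has value at least $2\sigma(h)|m|$ below the optimum.
- **(b)** Some optimal message is truthful and leads only to next-round histories $h'$ with $\sigma(h')\ge s(|m|)\,\sigma(h)$.

The definition allows no slack. If $s$ is positive on $(0,1]$, the stake stays positive along these optimal messages as long as the margins are nonzero. Unit stake in the first round is a normalization: rescaling the payments rescales the budget and all stakes together.

## 3. Incentive mechanisms

### 3.1. One mechanism for all binary protocols

For a profile $s$, set $t(0)=0$ and

$$t(u)=\frac{s(u)}u+\int_0^u\frac{s(v)}{v^2}\,dv\quad(0<u\le1),\qquad \Lambda=t(1).$$

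For example, $s(u)=u^2/2$ gives $t(u)=u$. When $\Lambda<\infty$, define $V_0=B_0=0$ and

$$V_n=1+\Lambda V_{n-1},\qquad B_n=2V_n+s(1)B_{n-1}.\tag{1}$$

Solving these recursions gives

$$B_K=2\sum_{\substack{i,j\ge0\\ i+j\le K-1}}s(1)^i\Lambda^j .$$

> **Algorithm 1: The wager mechanism**
>
> 1. In round $k$, collect an answer $a_k$ and a wager $u_k\in[0,1]$.
> 2. If the last round played is $j$, set $F_{j+1}=0$. For $k=j,\dots,1$, set
> $$F_k=\big(1+V_{K-k}\,t(u_k)\big)\,a_kX_k(\omega)-s(u_k)\big(V_{K-k}-F_{k+1}\big).$$
> 3. Pay $F_1+B_K-V_K$.

The quantity $V_{K-k}-F_{k+1}$ is the worker's shortfall from a perfect score in the later rounds. Her wager sets both the size of her present bet and her exposure to that shortfall.

**Theorem 1.** *Let $s$ be a profile with $\Lambda<\infty$. For every protocol with at most $K$ binary questions, Algorithm 1 is incentive compatible with profile $s$ and has budget $B_K$. The stake in round $k$ is $\prod_{j<k}s(u_j)$.*

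*If $s$ is strictly increasing, then in every round $k<K$ with positive stake and margin $m\ne0$, the optimal message is unique. It consists of the truthful answer and a wager of at least $|m|$.*

The worker needs to think about the future only to fine-tune her wager. The argument for answering truthfully uses nothing about what will happen next.

### 3.2. The exact price of truthful interaction

One might hope to save money with richer reports, such as a full belief or a forecast of one's own future performance. In the worst case this saves nothing.

**Theorem 2.** *Consider the protocol on $\Omega=\{-1,+1\}^K$ that asks $X_k=y_k$ in round $k$, with workers whose signals may depend on their answers as in Section 2.2. Every mechanism that is incentive compatible with profile $s$, whatever its message sets, has budget at least $B_K$. If $K\ge2$ and $\Lambda=\infty$, no such mechanism has a finite budget.*

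The questions in this protocol are fixed, so the interaction lies entirely in the feedback. Together, Theorems 1 and 2 show that the optimal worst-case budget is exactly $B_K$. Some examples follow.

| Profile $s(u)$ | $\Lambda$ | Optimal worst-case budget |
|---|---|---|
| $u^2/2$ | $1$ | less than $4K$ |
| $\mathbf 1\{u\ge\xi\}$, with $0<\xi\le 1$ | $1/\xi$ | $2\sum_{j=0}^{K-1}(K-j)\xi^{-j}$ |
| $u/\ln^2(e/u)$ | $2$ | $2^{K+2}-2K-4$ |
| $u/\ln(e/u)$ | $\infty$ | infinite for $K\ge2$ |

Long protocols are affordable when mistakes are rare. For $K\ge2$, put $\xi=1-1/K$ and

$$s(u)=\xi^2\,\mathbf 1\{u\ge\xi\}+\frac{u^2}{2K}.$$

Then $\Lambda=1$ and $B_K\le K(K+1)$. All the rounds with $|m|\ge\xi$ together multiply the stake by at least $\xi^{2(K-1)}\ge e^{-2}$. Each other round multiplies it by at least $m^2/(2K)$.

### 3.3. Self-correction without slack

The same quantity $\Lambda$ governs the self-correction protocol. Put $\theta=(1-T)/T$. Let $Z=|X_2|-a_2X_2$ if the second round is played, and $Z=0$ otherwise. Thus $Z=2\theta$ for retaining a wrong answer, $Z=2$ for copying a wrong reference, and $Z=0$ in all other cases.

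**Theorem 3.** *Consider the self-correction protocol and a profile $s$.*

**(i)** *If $\Lambda<\infty$, collect a wager $u$ with the first answer and pay*

$$P_0+\big(1+\theta\,t(u)\big)a_1y-s(u)Z,\qquad P_0=1+\theta\Lambda+2s(1).\tag{2}$$

*This mechanism is incentive compatible with profile $s$ and has budget $2+2\theta\Lambda+2s(1)$.*

**(ii)** *Every mechanism that is incentive compatible with profile $s$ has budget at least $\max\{2+\theta\Lambda,\,2s(1)\}$. Hence $s$ is attainable with a finite budget if and only if $\Lambda<\infty$, and the budget in (i) is within a factor of three of the optimum.*

**(iii)** *If $s$ is positive on $(0,1]$, then no mechanism with a finite budget and finitely many first-round messages is incentive compatible with profile $s$.*

Part (iii) extends Shah and Zhou's impossibility, in our model, from two possible first-round messages to any finite number. Part (i) shows that this finiteness is the obstacle.

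Mechanism (2) also gives a free rider no gain from copying. A worker with first-round margin zero expects at most $P_0$, even if the reference is always correct. She would earn the same with no reference at all.

### 3.4. Beyond binary questions

A *general question* consists of a finite-valued label $Y(\omega)$ and an arbitrary map $\Gamma$ from distributions of $Y$ to answers. A worker with belief $z$ about $Y$ should answer $\Gamma(z)$. Examples are the most likely label, a ranking of the labels, and a rounded probability.

Let $S(z',Y)\in[0,1]$ be a loss for reporting $z'$, and write

$$D(z,z')=\mathbb E_{Y\sim z}\big[S(z',Y)-S(z,Y)\big].$$

The loss is *proper* if $D\ge0$, and *strictly proper* if $D(z,z')>0$ whenever $z'\neq z$. We say that $S$ *covers* a function $d$ with values in $[0,1]$ if

$$d(z')\le D(z,z')\qquad\text{whenever }\Gamma(z)\ne\Gamma(z').$$

Up to scaling, covered functions are exactly the discounts that can be guaranteed for every continuation.

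**Theorem 4.** **(i)** *Consider a protocol with at most $K$ general questions. Suppose that each question has a strictly proper loss $S_k$ covering a function $d_k$. Collect a distribution $z_k$ in round $k$, and pass only the answer $\Gamma_k(z_k)$ to the protocol. Pay $F_1\in[0,1]$, where $F_k=0$ for unplayed rounds and otherwise*

$$F_k=\tfrac23\big(1-S_k(z_k,Y_k)\big)+\tfrac13\,d_k(z_k)F_{k+1}.$$

*Suppose that $\prod_{j<k}d_j(z_j)>0$ and that the worker's belief in round $k$ is $z$. Then every report $z'$ with $\Gamma_k(z')\ne\Gamma_k(z)$ or $d_k(z')<d_k(z)$ has strictly smaller value than the report $z$.*

**(ii)** *Consider the protocol that asks $(Y,\Gamma)$ and then asks for a separate label $y_2\in\{-1,+1\}$, with signals that may depend on answers. Suppose that a mechanism with budget $B>0$ gives every worker a truthful optimal message at every history, and satisfies Definition 1(a) in round two. Let $\mu_z$ be a truthful optimal first message of the worker who has belief $z$, regards $y_2$ as an independent fair coin, and receives no information. Let $\sigma(\mu_z)$ be the stake that follows it. Then $z\mapsto\sigma(\mu_z)/B$ is covered by a proper loss.*

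Let $\|\cdot\|$ be the Euclidean norm divided by $\sqrt2$. Let $\delta(z)$ be the distance from $z$ to the set of beliefs with a different answer, or $1$ if there are none.

**Corollary 1.** *For every general question, the Brier (1950) loss covers $\delta^2$. Every function covered by a proper loss vanishes wherever $\delta=0$. Thus positive later stakes can be guaranteed for every continuation precisely at the beliefs where $\Gamma$ is locally constant.*

A protocol may therefore react arbitrarily to a rounded probability, at any precision, and keep later incentives away from the rounding boundaries. No such guarantee is possible for an exact probability.

The result also applies to deliberation, where protocols such as those of Geanakoplos and Polemarchakis (1982) and Aaronson (2005) take honesty as given. Let several workers see one another's answers but not the underlying reports. Pay each by Theorem 4(i) over her own turns, with $d=\delta^2$. Once the strategies of the others are fixed, their replies are simply her signals. Whatever the others do, each of her best responses therefore answers truthfully up to and including the first round in which her belief has $\delta=0$.

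## 4. Discussion

A requester who has a gold standard can design the interaction first and add exactly truthful payments afterwards. The cost is one wager per binary answer, together with weaker incentives after uncertain answers. Theorem 2 gives the worst-case tradeoff exactly, and Corollary 1 shows that the loss of later incentives after an exact tie cannot be avoided in general.

Several questions remain. Particular protocols can be cheaper than the worst case, and we do not know the exact optimum for self-correction or for multiple-choice questions. Our payments include a positive base amount, and we do not claim the no-free-lunch axiom of Shah and Zhou. We have also not tested how human workers use wagers.

## A. Remarks on the modeling assumptions

- **Coherent beliefs.** We derive all beliefs from one joint distribution. Shah and Zhou instead keep the belief $p_a$ in answer $a$ unchanged after a match, and let it fall after a mismatch. Wagers also work under that convention. Up to a constant, pay $uay$ after a match and $-u^2Z/2$ after a mismatch. If $q_a$ is the probability of a match, the expected payment is
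$$q_a\,u\,(2p_a-1)-(1-q_a)\lambda_a u^2/2$$
for some $\lambda_a\in[0,2]$. When $0<q_a<1$ and $p_a\ne\frac12$, every optimum has the truthful answer and $u>0$. Both stages then have strict incentives.

- **Hidden gold questions.** Suppose that only a uniformly random, hidden set of $G$ out of $N$ tasks has a gold standard. Run the protocol separately on every task, and average the payments over the gold tasks. If beliefs and signals are independent across tasks, the worker's problem separates by linearity of expectation. Our guarantees then apply to each task, with stakes divided by $N$.

- **Cost of effort.** Algorithm 1 remains truthful if the worker may buy optional signals at a private cost. Fix a round $k$ with stake $\sigma$, and put $V=V_{K-k}$. Let $g_a(\lambda)$ be the supremum of $\lambda\,\mathbb E F_{k+1}$ minus expected future costs, after answer $a$. This function is convex and, by the bounds in Section B.2, satisfies $0\le g_a(\lambda)\le\lambda V$. It is therefore nondecreasing. Up to a constant, the message $(a,u)$ has value
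$$\sigma\big[(1+Vt(u))am-Vs(u)\big]+g_a(\sigma s(u)).$$
A false answer still loses at least $2\sigma|m|$. By (3) below, no wager smaller than $|m|$ is better than $|m|$.

## B. Proofs

We begin with a lemma on the choice of wager, which underlies both constructions for binary questions. A second lemma, in Section B.3, underlies both lower bounds.

### B.1. The optimal wager

**Lemma 1.** *Suppose $\Lambda<\infty$. Then $0\le t(u)\le\Lambda$ for all $u$. For $x,\rho\in[0,1]$, the function $u\mapsto x\,t(u)-\rho\,s(u)$ has a maximizer $u^*\ge x$ on $[0,1]$. The maximizer is unique if $x>0$ and $s$ is strictly increasing.*

*Proof.* For $w\in(0,1]$ and $u\in[0,1]$, substituting the definition of $t$ gives

$$\big[w\,t(w)-s(w)\big]-\big[w\,t(u)-s(u)\big]=w\int_u^w\frac{s(v)-s(u)}{v^2}\,dv\ \ge0.\tag{3}$$

The inequality holds in either order of $u$ and $w$, because $s$ is nondecreasing. It is strict if $u\ne w$ and $s$ is strictly increasing. Taking $w=1$ gives $t(u)\le\Lambda-s(1)+s(u)\le\Lambda$.

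If $x=0$, take $u^*=0$. If $0<x<\rho$, apply (3) with $w=x/\rho$ to obtain $u^*=x/\rho\ge x$. If $x>0$ and $x\ge\rho$, write the function as $x[t(u)-s(u)]+(x-\rho)s(u)$. Both terms are maximized at $u^*=1$. In the last two cases, uniqueness follows from strictness in (3). ∎

### B.2. Proof of Theorem 1: Wagers suffice

*Budget.* We show by backward induction that $V_n-B_n\le F_k\le V_n$, where $n=K-k+1$. If round $k$ is not played, then $F_k=0$ and the claim follows from $B_n\ge2V_n\ge0$.

Otherwise, the first term of $F_k$ has absolute value at most $1+\Lambda V_{n-1}=V_n$ by Lemma 1. The subtracted term lies in $[0,s(1)B_{n-1}]$ by induction. The claim now follows from (1), so the payment lies in $[0,B_K]$.

*Incentives.* Fix a history $h$ in round $k$ and a worker with margin $m$. Put $V=V_{K-k}$ and $\sigma=\prod_{j<k}s(u_j)$. Unrolling the recursion shows that the payment equals $\sigma F_k$ plus a function of $h$ and $\omega$ alone. The worker cannot affect the expectation of that function.

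Let $W_a$ be the supremum of $\mathbb E F_{k+1}$ over her later behavior after answer $a$. It does not depend on her present wager, which affects neither the protocol, nor the signals, nor the formula for $F_{k+1}$. The budget bound gives $W_a\le V$. Also $W_a\ge0$, since she can answer the next question, if there is one, truthfully with wager zero.

Up to an additive constant, the value of $(a,u)$ is therefore $\sigma$ times

$$\big(1+Vt(u)\big)am-s(u)(V-W_a).\tag{4}$$

For a false answer, (4) is at most $-|m|$. For a truthful answer with $u=0$, it equals $|m|$. This proves condition (a).

If $k=K$, then $V=W_a=0$. Every truthful message is optimal, and condition (b) is immediate.

If $k<K$, then $V\ge1$. For a truthful answer, (4) equals

$$|m|+V\big[\,|m|\,t(u)-\rho\,s(u)\big],\qquad \rho=1-W_a/V\in[0,1].$$

Lemma 1 gives an optimal wager $u^*\ge|m|$. The next stake is $\sigma s(u^*)\ge\sigma s(|m|)$, which proves condition (b). The uniqueness claim also follows from Lemma 1. ∎

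### B.3. A lemma on the worker's value function

**Lemma 2.** *Let $\mathcal P_+$ and $\mathcal P_-$ be families of affine functions from $[-1,1]$ to $[0,B]$, and let $\Phi$ be the supremum of both families. Suppose that for each $m\neq0$:*

- *some $\ell_m\in\mathcal P_{\operatorname{sign}m}$ satisfies $\ell_m(m)=\Phi(m)$;*
- *every $\ell$ in the other family satisfies $\ell(m)\le\Phi(m)-2\sigma|m|$.*

*Then*

$$\Phi'(0+)-\Phi'(0-)\ge2\sigma.\tag{5}$$

*If in addition $\Lambda<\infty$ and, for some $c\ge0$, we have $\Phi(0)-\ell_m(0)\ge c\,s(m)$ for all $m\in(0,1]$, then*

$$\Phi(1)+c\,s(1)\ \ge\ \Phi(0)+\Phi'(0+)+c\Lambda.\tag{6}$$

*Proof.* All the slopes lie in $[-B/2,B/2]$, so $\Phi$ is convex and Lipschitz. For $m>0$, let $b_m$ be the slope of $\ell_{-m}$. It is a subgradient of $\Phi$ at $-m$, so $b_m\to\Phi'(0-)$ as $m\downarrow0$. By hypothesis,

$$\Phi(-m)+2mb_m=\ell_{-m}(m)\le\Phi(m)-2\sigma m .$$

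Subtracting $\Phi(0)$, dividing by $m$ and letting $m\downarrow0$ gives (5).

Next let $q(u)=(\Phi(u)-\Phi(0))/u$. This function is locally Lipschitz on $(0,1]$ and tends to $\Phi'(0+)$ at zero. Wherever $\Phi$ is differentiable, $\ell_u$ has slope $\Phi'(u)$. Hence, for almost every $u$,

$$q'(u)=\frac{\Phi(0)-\ell_u(0)}{u^2}\ge\frac{c\,s(u)}{u^2}.$$

Integrating over $(0,1]$ and adding $c\,s(1)$ gives (6). ∎

### B.4. Proof of Theorem 2: Nothing is cheaper

A mechanism with profile $s$ also has the profile $s(u)\mathbf 1\{u\ge\eta\}$ for every $\eta\in(0,1)$. The value of $\Lambda$ for this truncated profile is finite, and it increases to the value for $s$ as $\eta\downarrow0$. Since $B_K\ge2\Lambda$ for $K\ge2$, it suffices to treat $\Lambda<\infty$.

Let $h$ be a history in round $k$, and put $n=K-k+1$. A *plan* $\pi$ is a sequence of messages for rounds $k,\dots,K$. Fix values $x\in\{-1,+1\}^{k-1}$ for the earlier labels. With expectations over independent uniform $y_k,\dots,y_K$, define

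$$H(h,x)=\mathbb E\sup_\pi f,\qquad N(h,x)=\sup_\pi\mathbb E f,\qquad L(h,x)=\mathbb E\inf_\pi f .$$

We prove by induction on $n$ that, for all $h$ and $x$,

$$H-N\ge\sigma(h)V_n\qquad\text{and}\qquad H-L\ge\sigma(h)B_n.\tag{7}$$

The second inequality in round one proves the theorem. For $n=0$ the interaction is over, the three quantities coincide, and both right sides are zero. Now let $n\ge1$, fix $h$ and $x$, and write $\sigma=\sigma(h)$.

*Step 1: Workers who learn nothing.* Consider a worker who knows $x$, has $\mathbb E y_k=m$, regards the later labels as independent fair coins, and receives no information. Her expected payment from a plan is affine in $m$. Divide the plans into two families by their first answer, and let $\Phi$ be the supremum of all these affine functions. Then $\Phi(0)=N(h,x)$.

For $m\ne0$, let $\mu_m$ be the message provided by condition (b). Extend it by optimal messages in the later rounds to obtain an optimal plan, with affine function $\ell_m$. By condition (a), the two initial hypotheses of Lemma 2 hold.

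For $y\in\{-1,+1\}$, write $H_m(y)$, $N_m(y)$ and $L_m(y)$ for the three quantities after message $\mu_m$, with earlier labels $(x,y)$. The rest of the optimal plan is one candidate in the supremum defining $N_m(y)$, so $N_m(y)\ge\ell_m(y)$. Condition (b) and the induction hypothesis give

$$H_m(y)\ge\ell_m(y)+\sigma s(|m|)V_{n-1},\tag{8}$$

$$H_m(y)-L_m(y)\ge\sigma s(|m|)B_{n-1}.\tag{9}$$

*Step 2: Workers who could lie in order to learn.* Let $m>0$. Consider a worker with the same kind of belief but with margin $-\varepsilon<0$. She learns all the labels if she answers $+1$ in round $k$, and learns nothing otherwise.

Some optimal message of hers is truthful, so her optimal value is at most $\Phi(-\varepsilon)$. The message $\mu_m$ is available to her. Therefore

$$\tfrac{1-\varepsilon}2H_m(1)+\tfrac{1+\varepsilon}2H_m(-1)\le\Phi(-\varepsilon).$$

Let $\varepsilon\downarrow0$, and argue symmetrically for $m<0$. For all $m\ne0$ we obtain

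$$\tfrac12\big(H_m(1)+H_m(-1)\big)\le\Phi(0).\tag{10}$$

*Step 3: The first inequality in (7).* Put $c=\sigma V_{n-1}$. Averaging (8) over $y$ and using (10) gives $\Phi(0)-\ell_m(0)\ge c\,s(|m|)$. Apply (6) to $\Phi$ and to its reflection, and use (8) at $m=\pm1$. This yields

$$H_1(1)\ge\Phi(0)+\Phi'(0+)+c\Lambda,\qquad H_{-1}(-1)\ge\Phi(0)-\Phi'(0-)+c\Lambda .$$

Let $A=\frac12(H_1(1)+H_{-1}(-1))$. By (5),

$$A-\Phi(0)\ge\sigma+c\Lambda=\sigma V_n.\tag{11}$$

In the supremum defining $H(h,x)$, one may start with $\mu_1$ when $y_k=1$ and with $\mu_{-1}$ when $y_k=-1$. Hence $H(h,x)\ge A$, and the first inequality follows.

*Step 4: The second inequality in (7).* In the infimum defining $L(h,x)$, use those two messages the other way round. By (9) and then (10),

$$\begin{aligned}
L(h,x)&\le\tfrac12\big(L_1(-1)+L_{-1}(1)\big)\\
&\le\tfrac12\big(H_1(-1)+H_{-1}(1)\big)-\sigma s(1)B_{n-1}\\
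&\le2\Phi(0)-A-\sigma s(1)B_{n-1}.
\end{aligned}$$

Combining this with $H(h,x)\ge A$ and (11) gives

$$H(h,x)-L(h,x)\ge2\sigma V_n+\sigma s(1)B_{n-1}=\sigma B_n .$$

This completes the induction. ∎

### B.5. Proof of Theorem 3: Self-correction

**(i)** The budget follows from $0\le t\le\Lambda$ and $0\le Z\le2$. The second answer enters (2) only through the term $s(u)a_2X_2$. The second round therefore satisfies Definition 1 with stake $s(u)$.

In the first round, a false answer has value at most $P_0-|m|$. A truthful answer with $u=0$ has value $P_0+|m|$. This gives condition (a).

After a truthful answer $a_1$, the policy of always retaining has $\mathbb EZ\le2\theta\Pr(y\ne a_1)\le\theta$. The least achievable $\mathbb EZ$ is thus $\theta\rho$ for some $\rho\in[0,1]$. The value of the wager $u$ is

$$P_0+|m|+\theta\big[\,|m|\,t(u)-\rho\,s(u)\big].$$

Lemma 1 now gives condition (b).

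**(ii)** As in Section B.4, truncation lets us assume $\Lambda<\infty$. Let the budget be $B$. We consider only workers who are sure that $r=-1$. For them, answer $+1$ leads to the second round and answer $-1$ ends the protocol.

Define $\Phi$, $\mu_m$ and $\ell_m$ as before, using workers with $\mathbb Ey=m$ who receive no information, and choosing truthful optimal messages in both rounds. Lemma 2 applies with $\sigma=1$. For $m>0$, the chosen plan retains its answer, because $\Pr(y=r)<\frac12<T$. Its second-round stake is at least $s(m)$.

Now take a worker with margin $-\varepsilon$ who learns $y$ after the first round. Her truthful answer ends the protocol, so her optimal value is at most $\Phi(-\varepsilon)$. Suppose she sends $\mu_m$ instead.

- If $y=1$, she can obtain $\ell_m(1)$ by following the plan.
- If $y=-1$, her second-round margin is $\theta$ and the plan's answer is false. By condition (a), she can obtain at least $\ell_m(-1)+2\theta s(m)$.

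Letting $\varepsilon\downarrow0$ gives $\Phi(0)-\ell_m(0)\ge\theta s(m)$. By this inequality at $m=1$, followed by (6) and (5), the slope of $\ell_1$ satisfies

$$\Phi(1)-\ell_1(0)\ \ge\ \Phi(1)-\Phi(0)+\theta s(1)\ \ge\ \Phi'(0+)+\theta\Lambda\ \ge\ \Phi'(0-)+2+\theta\Lambda .$$

All slopes lie in $[-B/2,B/2]$, so $B\ge2+\theta\Lambda$.

After the message $\mu_1$, a worker who is sure that $y=1$ has second-round margin $-1$. Condition (a) then gives $B\ge2s(1)$. The two bounds together imply $2+2\theta\Lambda+2s(1)\le3B$.

**(iii)** Suppose such a mechanism exists. It has finitely many second-round histories. Let $\sigma_0>0$ be the least positive stake among them. For every $m\ne0$, the message in condition (b) leads to a positive stake, hence to a stake of at least $\sigma_0$. The mechanism therefore has the profile $\sigma_0\mathbf 1\{u>0\}$. That profile has $\Lambda=\infty$, which contradicts (ii). ∎

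### B.6. Proof of Theorem 4: Arbitrary questions

**(i)** Backward induction gives $F_k\in[0,1]$. The payment equals $3^{-(k-1)}\prod_{j<k}d_j(z_j)$ times $F_k$, plus terms that the worker can no longer affect. We drop the subscript $k$ from $\Gamma$, $D$ and $d$.

Let $W_a\in[0,1]$ be the supremum of $\mathbb EF_{k+1}$ after answer $a$. Up to a positive factor and an additive constant, the value of the report $z'$ is

$$U(z')=-2D(z,z')+d(z')W_{\Gamma(z')}.$$

In particular, $U(z)=d(z)W_{\Gamma(z)}\ge0$.

If $\Gamma(z')\ne\Gamma(z)$, covering gives $U(z')\le-D(z,z')<0$. If $\Gamma(z')=\Gamma(z)$ and $d(z')<d(z)$, then $U(z')\le U(z)-2D(z,z')<U(z)$.

**(ii)** Extend $\mu_z$ by an optimal second message to a plan $\pi_z$. Let $\ell_z(z_0)$ be its expected payment when $Y\sim z_0$ and $y_2$ is an independent fair coin. Let $\Phi(z_0)=\ell_{z_0}(z_0)$ be the optimal value without information. Define

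$$S(z,j)=1-\frac1B\,\mathbb E\big[f\mid \text{plan }\pi_z,\ Y=j\big].$$

This loss takes values in $[0,1]$. It is proper, because

$$D(z_0,z)=\frac{\Phi(z_0)-\ell_z(z_0)}B\ge0.$$

Suppose $\Gamma(z_0)\ne\Gamma(z)$. Consider a worker with belief $z_0$ who learns $y_2$ if she answers $\Gamma(z)$, and learns nothing otherwise. She has a truthful optimal message, so her optimal value is at most $\Phi(z_0)$.

If she sends $\mu_z$, then with probability one half she learns that the second answer of $\pi_z$ is false. In that event, condition (a) lets her improve on it by at least $2\sigma(\mu_z)$. Hence

$$\ell_z(z_0)+\sigma(\mu_z)\le\Phi(z_0),$$

which says that $\sigma(\mu_z)/B\le D(z_0,z)$. Finally, condition (a) for a worker who knows $y_2$ gives $2\sigma(\mu_z)\le B$, so this function takes values in $[0,1]$. ∎

### B.7. Proof of Corollary 1: Locally constant answers

The Brier loss is $S(z',Y)=\|z'-e_Y\|^2\in[0,1]$, where $e_Y$ is the point mass at $Y$. It has $D(z,z')=\|z-z'\|^2$, so it is strictly proper. If $\Gamma(z)\ne\Gamma(z')$, then $\delta(z')\le\|z-z'\|$. Hence it covers $\delta^2$.

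For any proper loss with values in $[0,1]$,

$$D(z_0,z)\le D(z_0,z)+D(z,z_0)=\sum_j\big(z_0(j)-z(j)\big)\big(S(z,j)-S(z_0,j)\big)\le\|z_0-z\|_1 .$$

If $\delta(z)=0$, there are beliefs $z_0$ arbitrarily close to $z$ with $\Gamma(z_0)\ne\Gamma(z)$. Every covered function therefore vanishes at $z$. The final assertion follows from the two parts of Theorem 4. ∎
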